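# Generalised Policy Improvement with Slowing Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric generalised policy improvement (GGPI) searches over plans that switch between base policies at random times, and returns a Markov policy at least as good as every plan. We ask which laws of the switching times support this guarantee. For replanning with a fixed finite number of switches, we show that it holds *exactly* when the phase durations are independent and geometric, with non-increasing switching probabilities. Under every other joint law, replanning can earn nothing even though a base policy is nearly optimal. With infinitely many i.i.d. phases, the admissible durations are exactly the sizes of finite Galton–Watson trees. We give a parallel classification for the action-greedy form of GGPI. Finally, we show that one admissible schedule of depth $O((k+\log(1/\varepsilon))\log H)$ competes, up to $\varepsilon$, with every $k$-switch geometric switching policy at every time scale up to $H$. No law of switching times achieves a smaller order of depth, and a constant switching probability needs depth $\Omega(kH)$.

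## 1. Introduction

An agent that replans at every step carries out only the first step of each plan it makes. A good plan therefore need not lead to good behaviour, since the agent may keep preferring plans that put off the useful action.

Thakoor et al. (2022) showed that this cannot happen for *geometric switching policies* (GSPs), which move from one base policy to the next with a fixed probability $\alpha$ per step. Their improvement theorem applies to *suffix-closed* sets of GSPs, in which the remainder of any plan is again a plan. They asked whether the restriction to geometric times, which their method of evaluation relies on, can be lifted. Farebrother et al. (2026) extended that evaluation to schedules $(\alpha_1,\dots,\alpha_n)$ with one probability per phase, treated as hyperparameters. The resulting plan sets are in general not suffix-closed, so the improvement theorem no longer applies.

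We study a question that would remain even if evaluation were free. *For which laws of the switching times is improvement guaranteed?* The answer turns on the order of the time scales. Planning finely at first and coarsely later is always safe, while a single inversion can lose the entire return.

Our contributions are:

- *A dichotomy.* Replanning improves in every MDP if the switching times satisfy a distributional fixed-point equation, and can fail completely otherwise (Section 3).
- *Explicit classifications* for finitely many switches with any joint law, for infinitely many i.i.d. phases, and for the action-greedy rule with independent phases (Section 4).
- *The optimal depth* of a single schedule that competes with all switching probabilities at once (Section 5).

## 2. Background

Consider a finite MDP with transition kernel $P$, expected rewards $r$ and discount $\gamma\in(0,1)$. Fix a finite set of Markov base policies $(\pi_b)_{b\in\mathcal B}$. The law $\mathrm{Geom}(\alpha)$ gives mass $\alpha(1-\alpha)^{t-1}$ to each $t\ge1$. We write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0\}\cup[n]$, where $[\infty]$ is the set of positive integers.

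### 2.1 Clocks and plans

**Definition 2.1.** A *clock* with $n$ ticks, $1\le n\le\infty$, is a random sequence of integers $0=\tau_0<\tau_1<\cdots$ indexed by $[n]_0$. Its *durations* $T_j=\tau_j-\tau_{j-1}$ may have any joint law. The clock is *geometric* if they are independent with $T_j\sim\mathrm{Geom}(\alpha_j)$. It is *slowing* if moreover $\alpha_1\ge\alpha_2\ge\cdots$.

Let $J_t=\max\{j:\tau_j\le t\}$. A *plan* is a word $w\in\mathcal B^{[n]_0}$. It draws the clock independently of the environment and follows $\pi_{w_{J_t}}$ at time $t$. When the clock is geometric with constant $\alpha$, the plans are the depth-$(n+1)$ GSPs of Thakoor et al. (2022).

For a law $\lambda$ on sequences of letters, let $V^\lambda$ be the value of drawing a sequence from $\lambda$ and following the corresponding base policies. This value is linear in $\lambda$. Let $\lambda_w$ be the law of $(w_{J_t})_{t\ge0}$, and let $\theta$ delete the first letter of a sequence. Set

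$$V^w=V^{\lambda_w},\qquad Q^w=r+\gamma PV^{\theta\lambda_w},\qquad \bar V=\max_wV^w,\qquad \bar Q=\max_wQ^w .$$

Thus $Q^w(x,a)$ is the value of $w$ with its first action replaced by $a$. For $n=\infty$ the maxima exist by compactness.

### 2.2 Two improvement rules

Thakoor et al. (2022) turn plans into a Markov policy in two ways.

**Replanning.** At state $x$, choose $w$ maximising $V^w(x)$ and act according to $\pi_{w_0}$. They use this rule for continuous control (their Appendix E.1).

**The greedy rule.** At state $x$, choose an action maximising $\bar Q(x,\cdot)$. This is the rule of their Theorem 4.2. It is also the planning objective of Farebrother et al. (2026).

A clock is *safe* if, in every MDP and for every base set, each replanning policy $\pi$ satisfies

$$V^\pi\ge\bar V\quad\text{and}\quad Q^\pi\ge\bar Q. \tag{1}$$

It is *greedy-safe* if the same holds for the greedy rule.

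**Example 2.2.** Let the base policies be the constant actions *wait*, *push* and *release*. At state $x$, waiting stays at $x$ and pushing leads to $y$. At $y$, releasing pays $1$ and ends the episode. Anything else ends it with no reward.

Take a geometric clock $(\alpha_1,\alpha_2)$. The best plan that pushes at once is worth $\gamma\alpha_1$. The plan (wait, push, release) is worth $\gamma\alpha_2\,\mathbb E[\gamma^{T_1}]$, which is larger exactly when $\alpha_2-\alpha_1>(1-\gamma)/\gamma$. In that case the replanning agent waits forever.

## 3. When does replanning improve?

The remainder of a plan need not be a plan. By linearity of values, it is enough for it to be a *mixture* of plans. The next definition expresses this in terms of the clock alone.

**Definition 3.1.** A clock is *self-embedding* if there is a random strictly increasing map $\phi:[n]\to[n]_0$, independent of the clock, such that

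$$(\tau_j)_{j\in[n]}\overset{\mathcal D}{=}\big(1+\tau_{\phi(j)}\big)_{j\in[n]} . \tag{2}$$

In words, the ticks seen one step later look like a blind selection from the ticks of a fresh clock.

We say that a rule *can be trapped* if both statements below hold, however ties are broken. They refer to deterministic MDPs with three actions, with the constant actions as base policies.

1. For every $\gamma\in(0,1)$, some such MDP has a state where the rule is strictly worse than a base policy.
2. For every $\varepsilon\in(0,1)$ and all $\gamma$ close enough to $1$, some such MDP with rewards in $[0,1]$ has a state where the optimal value is at most $1$, a base policy has value at least $1-\varepsilon$, and the rule has value $0$.

> **Theorem 3.2.** A self-embedding clock is safe and greedy-safe. Under any other clock, replanning can be trapped.

The proof is in Appendix A. If (2) fails, some reward function values the remainder of a plan above every fresh plan. The agent walks towards this reward, finds on arrival that it can no longer express the plan it came for, turns back for a slightly smaller reward, and is tempted again.

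## 4. Classifying safe clocks

### 4.1 Finitely many switches

> **Theorem 4.1.** A clock with finitely many ticks is safe if and only if it is slowing.

Independence and memorylessness of the durations are conclusions here, not assumptions.

To see where the ordering comes from, let $\nu$ follow $n$ base policies with probabilities $(\alpha_2,\dots,\alpha_n)$, so that $\nu$ is what remains of a plan after its first switch. Let $\nu_i$ be the plan on the full clock that lists the same policies with the $i$-th one doubled. With $\alpha_{n+1}=0$, Lemma B.1 gives

$$V^\nu=\sum_{i=1}^n\frac{\alpha_i-\alpha_{i+1}}{\alpha_1}\,V^{\nu_i}.$$

The weights are non-negative exactly when the clock is slowing. For constant $\alpha$ only the last term survives, which recovers Proposition 5.1 of Thakoor et al. (2022).

For finite $n$, Equation (2) turns out to be the stationarity equation of the *reverse juggling* chain of Knutson (2016) and Ayyer and Linusson (2019). Its product-form solution is due to them, and Appendix B includes a short proof for completeness.

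### 4.2 Infinitely many switches

With an unlimited supply of ticks, the geometric restriction can be lifted.

> **Theorem 4.2.** A clock with infinitely many i.i.d. durations is safe if and only if their common law is that of the number of vertices of an almost surely finite Galton–Watson tree.

Geometric durations correspond to trees in which each vertex has at most one child.

**Example 4.3.** Give each phase its own switching probability, drawn independently from $\mathrm{Beta}(\frac12,\frac12)$. Then $\mathbb P(T_1>t)=\binom{2t}{t}4^{-t}$, so $T_1$ has generating function $g(z)=1-\sqrt{1-z}$. Since $g=z/(2-g)$, this is the size of a tree with offspring law $(2^{-m-1})_{m\ge0}$. The clock is therefore safe, although its durations have infinite mean.

### 4.3 The greedy rule

The greedy rule discards the first step of each plan. For independent durations, this allows a change in the first step of one of the first two phases, and nothing more.

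> **Theorem 4.4.** Let a clock have independent durations and $3\le n<\infty$ ticks. It is greedy-safe if and only if there are $1\ge\alpha_1\ge\dots\ge\alpha_n>0$ such that $T_j\sim\mathrm{Geom}(\alpha_j)$ for $j\ge3$ and one of the following holds:
>
> (a) $T_1\sim\mathrm{Geom}(\alpha_1)$ and $T_2\sim\mathrm{Geom}(\alpha_2)$;
>
> (b) $T_1-1\sim\mathrm{Geom}(\alpha_1)$ and $T_2\sim\mathrm{Geom}(\alpha_2)$;
>
> (c) $T_1\sim\mathrm{Geom}(\alpha_1)$, and $T_2$ is $1$ with probability $\alpha_2/\alpha_1$ and $1+\mathrm{Geom}(\alpha_2)$ otherwise.
>
> In all other cases the greedy rule can be trapped.

For the schedules of Farebrother et al. (2026), the two rules have the same criterion.

**Corollary 4.5.** Consider a geometric clock with $n<\infty$ and all $\alpha_j<1$. If $\alpha_1\ge\dots\ge\alpha_n$, both rules satisfy (1). Otherwise both can be trapped.

## 5. Application: one clock for all time scales

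A constant $\alpha$ commits the agent to one time scale. A slowing clock can cover many, and its plans can still be evaluated by composing geometric horizon models with discounts $\gamma(1-\alpha_j)$ (Farebrother et al., 2026, Theorem 1).

**Definition 5.1.** A clock is *$(k,H,\varepsilon)$-universal* if
$$\bar V\ge V^\nu-\frac{\varepsilon}{1-\gamma}$$
for every MDP with rewards in $[0,1]$, every discount and base set, and every plan $\nu$ of every slowing clock with $k$ ticks and probabilities in $[1/H,1]$.

Under a safe universal clock, both rules nearly match every such $\nu$. This includes all $k$-switch GSPs with $\alpha\ge1/H$.

> **Theorem 5.2.** Let $k\ge1$, $H\ge2$ and $0<\varepsilon\le1/4$.
>
> (i) Let $K=\lceil8(k+\log(1/\varepsilon))\rceil$. The slowing clock with $K$ ticks at each probability $1,\frac12,\dots,2^{-\lfloor\log_2H\rfloor}$ is $(k,H,\varepsilon)$-universal.
>
> (ii) Every $(k,H,\varepsilon)$-universal clock, safe or not, has at least $(k+\log(1/\varepsilon))(\log H)/500$ ticks.
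>
> (iii) Every $(k,H,\varepsilon)$-universal geometric clock with constant $\alpha$ has at least $3kH/128$ ticks.

Requiring safety therefore costs only a constant factor in depth. Allowing the clock to slow reduces the dependence on $H$ from linear to logarithmic.

## 6. Related work

GGPI extends generalised policy improvement (Barreto et al., 2017), and replanning extends policy switching (Chang et al., 2004). The sufficiency half of Theorem 3.2 uses the familiar comparison with a shifted plan, found in rollout algorithms (Bertsekas et al., 1997), in predictive control (Mayne et al., 2000) and in Thakoor et al. (2022). Thakoor et al. also give an example where improvement fails without suffix-closedness. Our results replace their sufficient condition with an exact one for the plan sets generated by a clock.

With constant actions as base policies and a deterministic clock, replanning is predictive control with *move blocking*. Fixed blocks are known to break the shift argument, and a standard remedy is to vary the blocks over time (Cagienard et al., 2007; see Makarow et al., 2021, for a review). Theorem 4.1 shows that, for expected discounted return, a fixed *law* of block lengths can restore the argument, and identifies all such laws. It is close in spirit to the characterisation of exponential discounting by time consistency (Strotz, 1955).

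Knutson (2016) solved the finite form of (2) for $\alpha_j=1-q^{j-n-1}$, obtaining a law that also appears in Leskelä and Varpanen (2012). Ayyer and Linusson (2019) treated general weights. Identity (4) below is the discrete form of one used by Cumani (1982). The product $\log H\log(1/\varepsilon)$ in Theorem 5.2 is familiar from low-rank approximation of Cauchy matrices (Beckermann and Townsend, 2017).

## 7. Conclusions, limitations, and future work

At finite depth, geometric switching is forced by the improvement guarantee for replanning, quite apart from its convenience for evaluation. A constant switching probability is not forced, and letting it decrease covers a range of time scales at optimal depth.

These are worst-case statements under exact maximisation. An unsafe schedule may work well in a given domain, and Theorem 5.2 counts phases, not the cost of searching over plans. Our clocks ignore the state and have a fixed number of ticks. For the greedy rule, we have not classified clocks with dependent durations. It would also be interesting to know which state-dependent termination rules are safe.

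---

# Appendices

- Appendix A proves the dichotomy for replanning.
- Appendix B solves the fixed-point equation.
- Appendix C treats the greedy rule.
- Appendix D proves the depth bounds.

Throughout, $u=(0,1,0,1,\dots)$ is the alternating plan, and $\mathcal C$ is the set of mixtures of the laws $\lambda_w$ over binary plans $w$. The first $L$ letters under $\lambda_w$ depend only on $w_0,\dots,w_{L-1}$, so $w\mapsto\lambda_w$ is weakly continuous. Hence $\mathcal C$ and $\theta\mathcal C$ are convex and weakly compact.

By the Hahn–Banach theorem, a law outside either set is strictly separated from it by a continuous function. By uniform approximation, this function can be taken to depend on finitely many letters.

## A. Proof of Theorem 3.2

### A.1 Self-embedding clocks are safe

Assume (2), and put $\psi(i)=\#\{j:\phi(j)\le i\}$ for $i\in[n]_0$. Jointly in $t\ge0$,
$$J_{t+1}=\#\{j\in[n]:\tau_j\le t+1\}\overset{\mathcal D}{=}\#\{j\in[n]:\tau_{\phi(j)}\le t\}=\psi(J_t).$$
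Since $\psi$ is independent of the clock,
$$\theta\lambda_w=\mathbb E[\lambda_{w\circ\psi}]. \tag{3}$$
Thus $V^{\theta\lambda_w}\le\bar V$ for every $w$, and so $\bar Q\le r+\gamma P\bar V$.

Fix $x$ and a plan $w$ maximising $V^w(x)$. Then $\bar V(x)=\sum_a\pi_{w_0}(a|x)Q^w(x,a)$. If $\pi$ is the output of either rule, it follows that
$$\bar V(x)\le\sum_a\pi(a|x)\bar Q(x,a)\le(\mathcal T^\pi\bar V)(x),$$
where $\mathcal T^\pi$ is the Bellman operator of $\pi$. Iterating this monotone contraction gives $\bar V\le V^\pi$. Then $\bar Q\le r+\gamma PV^\pi=Q^\pi$.

### A.2 Other clocks can be trapped

**Lemma A.1.** A clock is self-embedding if and only if $\theta\lambda_u\in\mathcal C$.

*Proof.* One direction is (3). For the other, given a binary word or sequence $s$, let $D(s)=\{t\ge0:s_t\ne s_{t-1}\}$, with $s_{-1}=0$.

Under $\theta\lambda_u$ this set is $\{\tau_j-1:j\in[n]\}$. Under $\lambda_w$ it is $\{\tau_i:i\in D(w)\}$. Suppose $\theta\lambda_u=\mathbb E[\lambda_W]$ for a random plan $W$ independent of the clock. Then $D(W)$ has $n$ elements almost surely, and its increasing enumeration $\phi$ satisfies (2). ∎

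Now suppose the clock is not self-embedding. By separation, there are $L$ and $f:\{0,1\}^L\to\mathbb R$ with
$$v:=\mathbb E_{\theta\lambda_u}[f]>v_0:=\max_{w\text{ binary}}\mathbb E_{\lambda_w}[f].$$

Build an MDP with actions $0,1,*$. Its states are $x$, a terminal state, and the binary strings of length less than $L$. Call the empty string $y$. Rewards not mentioned are zero.

- At $x$, actions $0$ and $1$ lead to $y$. Action $*$ pays $c$ and terminates.
- At a string $s$, action $b\in\{0,1\}$ leads to $sb$. If $sb$ has length $L$, it instead pays $f(sb)$ and terminates.
- Action $*$ leads from $y$ back to $x$, and acts as $0$ at all other strings.

Suppose that
$$\gamma^{L-2}v_0<c<\gamma^Lv .$$

At $x$, plans starting with $*$ are worth $c$, while $u$ is worth $\gamma^Lv>c$. So the agent moves to $y$.

At $y$, a plan starting with $0$ or $1$ behaves like a binary plan, and is worth at most $\gamma^{L-1}v_0$. The constant plan $*$ is worth $\gamma c$, which is larger. So the agent returns to $x$.

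The agent therefore has value $0$ at $x$, whereas the base policy $*$ has value $c$.

For statement 1, replace $f$ by $f-v_0$, so that $v_0=0<v$, and take $c\in(0,\gamma^Lv)$. For statement 2, map $f$ into $[1-\varepsilon,1]$ by an increasing affine map, fix $c\in(v_0,v)$, and take $\gamma$ close to $1$. Only one payment is ever made, so the optimal value is at most $1$. ∎

## B. Proofs of results in Sections 4.1 and 4.2

For $i<n$, let $M_i(t_1,\dots,t_n)$ replace entries $i$ and $i+1$ by their sum. Let $M_n$ delete the last entry. A *random merge* is $M_I$ for an independent random index $I\in[n]$.

**Lemma B.1.** For a slowing clock with $n<\infty$, the vector $(T_2,\dots,T_n)$ has the law of a random merge of $(T_1,\dots,T_n)$, with $\mathbb P(I=i)=(\alpha_i-\alpha_{i+1})/\alpha_1$ and $\alpha_{n+1}=0$.

*Proof.* The generating function of $T_i$ is $g_i(z)=\alpha_i/(\alpha_i+z^{-1}-1)$. Hence, for $i<n$,
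$$(\alpha_i-\alpha_{i+1})\,g_ig_{i+1}=\alpha_ig_{i+1}-\alpha_{i+1}g_i . \tag{4}$$
Put $F_i=\prod_{j<i}g_j(z_j)\prod_{j=i}^{n-1}g_{j+1}(z_j)$. By (4), multiplying the joint generating function of $M_i(T_1,\dots,T_n)$ by $\alpha_i-\alpha_{i+1}$ gives $\alpha_iF_i-\alpha_{i+1}F_{i+1}$ for $i<n$. For $i=n$ it gives $\alpha_nF_n$. The sum telescopes to $\alpha_1F_1$, and $F_1$ is the generating function of $(T_2,\dots,T_n)$. ∎

**Proof of Theorem 4.1.** By Theorem 3.2 it suffices to solve (2). A strictly increasing map $[n]\to[n]_0$ omits exactly one value $I$. In terms of durations, (2) reads
$$(T_1,\dots,T_n)\overset{\mathcal D}{=}\begin{cases}(1+T_1,T_2,\dots,T_n)&\text{if }I=0,\\ \big(1,M_I(T_1,\dots,T_n)\big)&\text{if }I\ge1.\end{cases} \tag{5}$$

Splitting on whether $T_1=1$ gives the following observation.

(†) If $T_1$ is geometric and independent of $(T_2,\dots,T_n)$, and the latter has the law of a random merge of $(T_1,\dots,T_n)$, then (5) holds with $\mathbb P(I=0)=\mathbb P(T_1>1)$.

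With Lemma B.1, this shows that a slowing clock satisfies (2) with $\mathbb P(I\ge j)=\alpha_j$.

Conversely, let any clock satisfy (2), and define $\alpha_j=\mathbb P(I\ge j)$. These numbers are non-increasing. Also $\alpha_n>0$, since otherwise $\tau_n$ would have the law of $1+\tau_n$. So the slowing clock with these probabilities solves (2) with the same law of $\phi$.

For a given law of $\phi$ the solution is unique. Indeed, by (2), $(\min(\tau_j,t+1))_j$ has the law of $(1+\min(\tau_{\phi(j)},t))_j$. Induction from $t=0$ then determines the law of every truncation. ∎

**Proof of Theorem 4.2.** Suppose (2) holds. Its first coordinate gives
$$T_1\overset{\mathcal D}{=}1+T_1+\dots+T_N, \tag{6}$$
where $N=\phi(1)$ is independent of the durations. The size $Z\le\infty$ of a Galton–Watson tree with offspring law that of $N$ satisfies the same equation. As above, (6) determines the law of $\min(T_1,t)$ by induction on $t$. So $Z$ has the law of $T_1$, and in particular is finite.

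Conversely, if $T_1$ is such a tree size then (6) holds. Take $\phi(j)=N+j-1$. The right side of (2) then has durations $1+\tau_N,T_{N+1},T_{N+2},\dots$, which are i.i.d. with the law of $T_1$. ∎

## C. Proofs of results in Section 4.3

### C.1 A criterion for the greedy rule

For $j\in\{0,1\}$ with $\mathbb P(J_1=j)>0$, let $\lambda^j_w$ be the law of $(w_{J_t})_{t\ge2}$ given $J_1=j$.

**Lemma C.1.** (i) If, over every finite alphabet, each $\lambda_w^j$ is a mixture of laws $\theta\lambda_{w'}$, then the clock is greedy-safe. (ii) If some $\lambda^j_u$ lies outside $\theta\mathcal C$, then the greedy rule can be trapped.

*Proof.* (i) The hypothesis gives $r+\gamma PV^{\lambda_w^j}\le\bar Q$. Conditioning on $J_1$,
$$V^{\theta\lambda_w}(x)=\sum_j\mathbb P(J_1=j)\sum_a\pi_{w_j}(a|x)\big(r+\gamma PV^{\lambda_w^j}\big)(x,a)\le\max_a\bar Q(x,a).$$
So $\bar Q\le r+\gamma P\max_a\bar Q$. The right side is the Bellman operator of the greedy policy $\pi$ applied to $\bar Q$. Iterating gives $\bar Q\le Q^\pi$, and then $\bar V\le\max_a\bar Q\le V^\pi$.

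(ii) Choose $f:\{0,1\}^L\to\mathbb R$ with $v:=\mathbb E_{\lambda_u^j}[f]>v_0:=\max_w\mathbb E_{\theta\lambda_w}[f]$, and let $p=\mathbb P(J_1=j)$.

Modify the MDP of Appendix A.2 by making $y$ a new state, distinct from the empty string. At $y$, action $j$ leads to the empty string, action $1-j$ pays $\gamma^Lv_0$ and terminates, and $*$ leads to $x$. At every string, $*$ acts as $0$. Suppose that
$$\gamma^{L-1}v_0<c<\gamma^{L+1}\big(pv+(1-p)v_0\big).$$

The right side equals $Q^u(x,0)$, while $\bar Q(x,*)=c$. So the agent moves to $y$. There, actions $0$ and $1$ have $\bar Q$-value at most $\gamma^Lv_0<\gamma c\le\bar Q(y,*)$. So it returns to $x$. The two normalisations of $f$ in Appendix A.2 again allow the required choices of $c$. ∎

### C.2 Two degenerate cases

Suppose $T_1\ge2$ almost surely. Then the laws $\theta\lambda_w$ are the plan laws of the clock with durations $(T_1-1,T_2,\dots,T_n)$. If instead $T_1=1$ almost surely, they are those of the clock with durations $(T_2,\dots,T_n)$.

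In both cases $\lambda_w^j=\theta^2\lambda_w$. By (3) and Lemmas A.1 and C.1, the original clock is greedy-safe if the new clock is self-embedding, and can be trapped otherwise. By Theorem 4.1, these cases give exactly (b), and (a) with $\alpha_1=1$.

### C.3 Sufficiency

Case (a) follows from Theorems 3.2 and 4.1, and case (b) was just treated. By (4), the condition on $T_2$ in (c) is equivalent to
$$T':=T_1+T_2-1\sim\mathrm{Geom}(\alpha_2).$$

We check Lemma C.1(i) in case (c). Memorylessness gives $\lambda_w^0=\theta\lambda_w$.

Let $\sigma$ be the slowing clock with durations $(T',T_3,\dots,T_n)$. Each of its plan laws has the form $\theta\lambda_{w'}$ with $w'_0=w'_1$. Writing exponents for repetition, $\lambda_w^1$ is the law of $w_1^{T_2-1}w_2^{T_3}\cdots w_n^\infty$. Given $T_2>1$, this is a plan law of $\sigma$. Given $T_2=1$, it is a mixture of plan laws of $\sigma$, by Lemma B.1.

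### C.4 Necessity

Let the durations be independent, with generating functions $g_j$. Assume $n\ge2$, $0<\mathbb P(T_1=1)<1$, and $\lambda_u^0,\lambda_u^1\in\theta\mathcal C$. We compare numbers of letter changes, and lengths of the finite maximal runs of equal letters.

**The first duration is geometric.** Prefix every sequence with $0$. Under $\lambda_u^0$ there are $n$ changes, and the runs are $(T_1-1,T_2,\dots,T_n)$ conditioned on $T_1>1$. Under $\theta\lambda_w$ the sequence is $0\,w_0^{T_1-1}w_1^{T_2}\cdots w_n^\infty$.

Since $T_1=1$ is possible, each $w$ in the mixture has $w_i=u_i$ for $i\ge1$. If $w_0=1$, the second run is $T'=T_1+T_2-1$, which is strictly stochastically larger than $T_2$. So only $w=u$ has positive weight. Hence $T_1$ is memoryless, and $T_1\sim\mathrm{Geom}(\alpha_1)$ with $\alpha_1<1$.

**The remaining durations.** Now prefix every sequence with $1$. Under $\lambda_u^1$ there are $n-1$ changes, with runs $(T_2,\dots,T_n)$. For $w$ in the mixture, both $(1,w_1,\dots,w_n)$ and $(1,w_0,\dots,w_n)$ must have $n-1$ changes. This leaves three possibilities.

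| $(w_0,w_1)$ | Total weight | First run | Later runs |
|---|---|---|---|
| $(1,1)$ | $p_{11}$ | $T_1+T_2$ | $(T_3,\dots,T_n)$ |
| $(1,0)$ | $p_{10}$ | $T_1$ | a random merge of $(T_2,\dots,T_n)$ |
| $(0,0)$ | $p_{00}$ | $1$ | a random merge of $(T',T_3,\dots,T_n)$ |

Let $R,R',R''$ be the joint generating functions of the entries in the last column. With $z$ marking the first run,
$$g_2(z)R=p_{11}g_1(z)g_2(z)R+p_{10}g_1(z)R'+p_{00}zR''.$$
Setting all other variables to $1$ gives
$$g_2\,(1-p_{11}g_1)=p_{10}g_1+p_{00}z. \tag{7}$$
Subtract $R$ times (7) from the previous equation. As $g_1$ and $z$ are linearly independent,
$$p_{10}(R'-R)=p_{00}(R''-R)=0.$$

*If $p_{00}=0$,* the table exhibits $(T_2,\dots,T_n)$ as a random merge of $(T_1,\dots,T_n)$. By (†) and Theorem 4.1, case (a) holds.

*If $p_{00}>0=p_{10}$,* then (7) shows that $T'$ has generating function $p_{00}g_1/(1-p_{11}g_1)$. So $T'\sim\mathrm{Geom}(\alpha_2)$ with $\alpha_2=p_{00}\alpha_1\le\alpha_1$. Since $R''=R$, (†) applies to $(T',T_3,\dots,T_n)$, which is therefore slowing. Case (c) holds.

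*If both are positive and $n\ge3$,* then $R=R'=R''$. Comparing first coordinates gives $s,s'\in[0,1]$ with
$$g_3=g_2\big(s+(1-s)g_3\big)=\frac{g_1g_2}{z}\big(s'+(1-s')g_3\big).$$
Here $s>0$, because $g_2\not\equiv1$. Eliminating $g_3$ yields
$$\frac{z}{g_1}=g_2+\frac{s'}{s}(1-g_2).$$
The left side is a non-constant affine function of $z$. So $g_2$ is affine, which means $g_2=z$. The coefficient of $z$ in (7) now gives $1=p_{10}\alpha_1+p_{00}<1$, a contradiction.

Together with Lemma C.1(ii), this proves Theorem 4.4. ∎

**Proof of Corollary 4.5.** Only the trap for the greedy rule remains. Suppose $n\ge2$ and that this rule cannot be trapped. Then (7) holds, as an identity of rational functions. Since $\alpha_1,\alpha_2<1$, both $g_1$ and $g_2$ stay bounded as $z\to\infty$. Hence $p_{00}=0$, and the clock is slowing. ∎

## D. Proof of Theorem 5.2

### D.1 The upper bound

Let $\nu$ have probabilities $\eta_1\ge\dots\ge\eta_k\ge1/H$. We imitate it by keeping some ticks of our clock, using independent uniform variables $U_j$.

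Suppose $i-1<k$ ticks have been kept and tick $j$ is next. If there is no such tick, or if $\alpha_j<\eta_i$, declare failure. Otherwise keep tick $j$ when $U_j\le\eta_i/\alpha_j$. Let $W$ be the plan that advances through the base policies of $\nu$ at the kept ticks. It depends only on the $U_j$.

Before failure, the $i$-th switch occurs at each step with conditional probability $\alpha_j\cdot\eta_i/\alpha_j=\eta_i$, exactly as under $\nu$. So the two letter sequences can be coupled to agree unless failure occurs. Therefore
$$\bar V\ge\mathbb E[V^W]\ge V^\nu-\frac{\mathbb P(\text{failure})}{1-\gamma}.$$

Choose $m$ with $2^{-m-1}<\eta_i\le2^{-m}$. Failure while awaiting switch $i$ requires passing all $K$ ticks of probability $2^{-m}$ and keeping fewer than $k$ of them. Each of these ticks with $U_j\le1/2$ is kept, because $\eta_{i'}\ge\eta_i$ for $i'\le i$.

As $K\ge4k$, Hoeffding's inequality bounds the probability of this event by $e^{-K/8}$. Summing over $i$ gives $\mathbb P(\text{failure})\le ke^{-K/8}\le\varepsilon$. ∎

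### D.2 From values to total variation

Fix a universal clock with $n<\infty$. For $\eta\in[1/H,1]$, let $\mu_\eta$ be the law of the letter sequence of the alternating $k$-switch GSP with probability $\eta$.

**Lemma D.1.** Some element of $\mathcal C$ is within total variation distance $\varepsilon$ of $\mu_\eta$.

*Proof.* Given $f:\{0,1\}^L\to[0,1]$, consider the MDP that records the first $L$ actions and then pays $f$ at every step. With constant actions as base policies, $(1-\gamma)V^\lambda=\gamma^L\mathbb E_\lambda[f]$ at its initial state. Letting $\gamma\to1$ gives $\max_w\mathbb E_{\lambda_w}[f]\ge\mathbb E_{\mu_\eta}[f]-\varepsilon$.

By the minimax theorem, some mixture is within $\varepsilon$ of $\mu_\eta$ on the first $L$ letters. The sets of such mixtures are compact and decrease with $L$, so they have a common element. ∎

### D.3 The dependence on $k$

Under $\mu_\eta$, the letter changes at the first $k$ successes of Bernoulli($\eta$) trials. By Markov's inequality, the chance of at least $k/2$ changes by time $k/(16\eta)$ is at most $1/8$. Likewise, the chance that the last change comes after time $16k/\eta$ is at most $1/16$.

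A plan changes letter only at ticks. By Lemma D.1, with probability at least $13/16-\varepsilon>1/2$, the clock has more than $k/2$ ticks in
$$\big(k/(16\eta),\,16k/\eta\big].$$
These intervals are disjoint for $\eta=256^{-m}$, $0\le m\le\log_{256}H$. Taking expectations,
$$n\ge\frac k4\log_{256}H. \tag{8}$$

For part (iii), Lemma D.1 with $\eta=1$ gives $\alpha\ge3/4$. The interval for $\eta=1/H$ gives $n/\alpha=\mathbb E[\tau_n]\ge kH/32$. So $n\ge3kH/128$.

### D.4 The dependence on $\varepsilon$

In this subsection $\pi$ denotes the usual constant.

**Lemma D.2.** Let $0<h\le1$, and let $p_i$ be the mass function of $\mathrm{Geom}(e^{-ih})$ for $i\ge0$. Every finitely supported real sequence $d$ satisfies
$$\|d\|_1\le\tfrac14e^{2\pi^2/h}\,\Big\|\sum_id_ip_i\Big\|_1 .$$

*Proof.* For $j\in\mathbb Z$ and $t\ge1$, put $\xi_j=e^{-jh}$ and $\chi_j(t)=ht\,\xi_j(1+\xi_j)^{-t-1}$. The function $s\mapsto te^s(1+e^s)^{-t-1}$ is unimodal, is at most $1$, and has integral $1$. Hence $\sum_j\chi_j(t)\le1+h\le2$.

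For $T\sim\mathrm{Geom}(\eta)$ we have $\mathbb E[(1+\xi)^{-T}]=\eta/(\eta+\xi)$. Differentiating in $\xi$ gives
$$\sum_tp_i(t)\chi_j(t)=\kappa_{j-i},\qquad\text{where }\ \kappa_j=h\,\ell(jh),\quad\ell(s)=\frac{e^s}{(1+e^s)^2}.$$
Therefore $\|\kappa*d\|_1\le2\|\sum_id_ip_i\|_1$.

It remains to invert $\kappa$. The logistic density $\ell$ has Fourier transform $\hat\ell(\omega)=\pi\omega/\sinh(\pi\omega)$, which is positive and decreasing in $|\omega|$. By Poisson summation, for $|\vartheta|\le\pi$,
$$\hat\kappa(\vartheta)=\sum_{m\in\mathbb Z}\hat\ell\Big(\frac{\vartheta+2\pi m}{h}\Big)\ge\hat\ell(\pi/h)\ge\delta:=\frac{2\pi^2}{h}e^{-\pi^2/h}.$$
Also $|\hat\kappa'|\le\sum_j|j|he^{-|j|h}\le2/h$.

Let $b$ be the sequence of Fourier coefficients of $1/\hat\kappa$. By Cauchy–Schwarz and Parseval's identity,
$$\|b\|_1\le|b_0|+\frac{\pi}{\sqrt3}\sup\big|(1/\hat\kappa)'\big|\le\frac1\delta+\frac{2\pi}{\sqrt3\,h\delta^2}\le\tfrac18e^{2\pi^2/h}.$$
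Since $d=b*\kappa*d$, the lemma follows. ∎

Suppose $\log(1/\varepsilon)\ge2\pi^2$, and take $h=2\pi^2/\log(1/\varepsilon)$. The first time of the letter $1$ is $\mathrm{Geom}(\eta)$ under $\mu_\eta$. Under a given plan it is a fixed one of $\tau_0,\dots,\tau_n,\infty$. By Lemma D.1, each $p_i$ with $0\le i\le(\log H)/h$ is therefore within $\ell^1$-distance $2\varepsilon$ of the span of the laws of $\tau_1,\dots,\tau_n$.

If there were more than $n$ such indices, their approximants would be linearly dependent. Some $d\ne0$ would then satisfy $\|\sum_id_ip_i\|_1\le2\varepsilon\|d\|_1$. Lemma D.2 would give $\|d\|_1\le\|d\|_1/2$, which is impossible. Hence
$$n\ge\frac{\log H\,\log(1/\varepsilon)}{2\pi^2}.$$

Averaging this bound with (8) proves part (ii) when $\log(1/\varepsilon)\ge2\pi^2$. Otherwise $k+\log(1/\varepsilon)\le21k$, and (8) alone suffices. ∎
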